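# End-to-End Path-Quality Guarantees in Wireless Multihop Networks via a Randomized-Budget Backpressure Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—Link weights let backpressure favor trusted or cheap links, but they do not guarantee the quality of the route a packet takes. We obtain such guarantees for $r$ additive or multiplicative link metrics, under arbitrary interference and i.i.d. channel states. Our algorithm keeps $O(\epsilon^{-2}\log(r/\delta))^r$ queues per node and destination, independently of the network size. Suppose that bounded i.i.d. traffic can be carried within its end-to-end budgets. The algorithm then delivers all but a fraction $2\delta$ of the total traffic, up to a term that vanishes with the buffer size, on routes exceeding the normalized budgets by at most $\epsilon$. With concave Lipschitz utilities it attains near-optimal utility. A variant with $O(\log^r N)$ queues, for $N$ nodes and fixed remaining parameters, discards nothing and keeps every route within $2\epsilon$ of its budget. We also prove lower bounds for designs whose queue structure itself enforces the guarantee, for small $\epsilon$ and $\delta\le\epsilon^3$. For a limit of $H$ hops, the worst-case number of queues is $\Theta(\min\{H,\epsilon^{-2}\log(1/\delta)\})$. For $r$ metrics, the exponent $2r$ of $1/\epsilon$ cannot be reduced.

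**Index Terms**—Backpressure algorithm, cross-layer design, network utility maximization, quality of service, queue complexity, trust.

## I. INTRODUCTION

Backpressure (BP) routing and scheduling [2], combined with congestion control [3], [4], solves the network utility maximization (NUM) problem without knowledge of the traffic. It does so by using every available route, including routes that are too long, too costly, or too little trusted for the application.

Stai, Papavassiliou, and Baras [1] set out to make this design *performance-aware* for a wide range of metrics while keeping the number of queues small. They multiply each queue difference by a (link, destination) weight. Their theorems concern queue lengths and source rates, and the gains in delay and trust are shown by simulation.

The quantities of interest in [1], however, belong to paths. The trust of a path, for example, is the product of its link trusts. Whether a link is acceptable therefore depends on where the packet has been, and a single queue per destination forgets this. Consider two stages in series, each with one trusted and one doubtful link, all of unit rate and without interference. Allow one doubtful link per route. Rate 2 is feasible, but any choice of next-hop sets that excludes the bad route reduces the rate to 1.

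The known remedy is a queue for each value of the remaining budget. For hop counts this takes up to $N$ queues per node and destination [5], the overhead that [1] sought to avoid. For $r$ real-valued metrics, deterministic rounding to accuracy $\epsilon$ takes $O(N/\epsilon)^r$. This paper asks how many queues are really needed.

### A. Paper Contribution and Structure

1. **A size-independent number suffices** (Theorem 1). With a budget tolerance $\epsilon$ and a failure parameter $\delta$, BP with $O(\epsilon^{-2}\log(r/\delta))^r$ queues per node and destination approaches the throughput and utility of the best policy that respects the budgets exactly.
2. **Failures can be removed** (Theorem 2). With a header check, a static route table, and polylogarithmically many queues, any fixed fraction below 1 of the constrained capacity region is supported without loss. Every route is then within $2\epsilon$ of its budget.
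3. **The number is optimal for one metric** (Theorem 3). The lower bound matches up to a constant factor, for small $\epsilon$ and $\delta\le\epsilon^3$. It covers every queue structure that itself enforces the guarantee, even a randomized one tailored to the topology.
4. **The exponent is optimal for several metrics** (Theorem 4). In the same setting, $r$ metrics require $\epsilon^{-2r+o(1)}$ queues in the worst case.

Section II reviews earlier work and Section III gives the model. Section IV presents and analyzes the algorithm, and Section V gives the lower bounds. Section VI discusses the choice of metrics, and Section VII concludes.

## II. RELATED WORK

Link costs and shortest-path biases [4], [6] reduce the average cost of routes, and the weights of [1] prioritize links. None of these bounds the quality of an individual route. Ying *et al.* [5] enforce hop limits exactly with one queue per remaining hop count. Rosset *et al.* [7] likewise keep a buffer for each value of an integer secondary cost. The linear program of Tsanikidis and Ghaderi [8] for deadlines grows linearly with the deadline. We know of no earlier BP scheme with such path guarantees whose number of queues per destination is independent of both the network size and the resolution of the metrics.

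A constrained shortest path can now be approximated in near-linear time, also with several resources, by work of Ashvinkumar [10] following [9]. These algorithms are centralized and work with fixed link costs. They do not address queues or scheduling.

Our algorithm combines familiar ingredients. Randomized rounding of link delays was used for path computation by Chen, Song, and Sahni [11]. Replacing an exact count by a few random stages underlies Morris's counter [12] and Carr's Erlang approximation of a deadline [13]. The analysis uses drift-plus-penalty [4] with a price on discarded packets, as in [14]. What matters here is that each rounding is drawn *after* the link is chosen, so that the scheduler cannot select favorable errors.

Aldous and Shepp [15] showed that the absorption time of a continuous-time chain with $M$ transient states has squared coefficient of variation at least $1/M$. This suggests the factor $\epsilon^{-2}$. It does not apply directly, since a packet's state also includes its node and its transitions are controlled. The bounds for approximate counting in [16], [17] determine the number of bits up to a constant factor, and hence the number of states only up to a power. Our proof for several metrics adds entropies across scales, a device familiar from fractal geometry [18].

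## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model and Assumptions

The network is a directed graph with $N$ nodes, and parallel links are allowed. Time is slotted. The channel states $\omega(t)$ are i.i.d. on a finite set and are observed by the scheduler. In state $\omega$ it selects a vector of nonnegative integer link rates from a finite set $\mathcal I_\omega$. This covers the one-hop interference model of [1]. Put
$$\Gamma=\sum_\omega \Pr(\omega)\,\mathrm{conv}\,\mathcal I_\omega .$$

Packets for destination $d$ may use a set $\mathcal E_d$ of links, none of which leaves $d$. Each $e\in\mathcal E_d$ has a metric vector $\ell_e^d\in[0,1]^r$. The metric $\ell(P)$ of a route $P$ is the sum over its links, counted with repetition. Multiplicative metrics are handled by taking logarithms. A link whose metric varies with $\omega(t)$ is represented by one parallel copy per state. Queueing delay is not a metric in this sense.

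There are $F$ flows. Flow $f$ has source $s_f$, destination $d_f\ne s_f$, and budget $b_f\in[0,1]^r$. Thus each metric is measured in units of the largest budget for that destination, and links exceeding one unit are omitted from $\mathcal E_d$. A route from $s_f$ to $d_f$ is **admissible** if $\ell(P)\le b_f$, and **$\epsilon$-admissible** if $\ell(P)\le b_f+\epsilon\mathbf 1$.

In any slot, the total rate out of a node is at most $\mu_{\max}$. The same bound holds for the total rate into a node plus the packets admitted there. We write $B=N\mu_{\max}^2$ and $|x|=\sum_f x_f$.

### B. Problem Formulation

The **constrained capacity region** $\Lambda$ consists of the rate vectors $x$ that can be split over admissible simple paths with link loads at most some $\gamma\in\Gamma$. Deleting cycles reduces both metrics and loads. Hence $\Lambda$ is the benchmark even for centralized policies that track every packet.

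*Inelastic* traffic has arrival vectors that are i.i.d. over slots, independent of the channel, with mean $\lambda$. For *elastic* traffic, flow $f$ has a concave, nondecreasing, $\nu$-Lipschitz utility $U_f$ on $[0,x_{\max}]$, where $x_{\max}$ is an integer. The target is
$$U^*=\max\Big\{\sum_f U_f(x_f):\ x\in\Lambda,\ 0\le x_f\le x_{\max}\Big\}.\tag{1}$$

## IV. CROSS-LAYER ALGORITHM

### A. Backpressure With Randomized Budgets

Fix $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, and an integer buffer size $\Pi\ge1$. Set $K=\Pi/\nu$ for elastic traffic, and
$$k=\lceil 32\,\epsilon^{-2}\ln(r/\delta)\rceil .$$

A packet of flow $f$ starts with the token vector $z_f=\lfloor k(b_f+\tfrac\epsilon2\mathbf 1)\rfloor$, where floors act coordinatewise. After a packet is selected for link $e$, the sender draws a fresh uniform $\xi\in[0,1)$ and charges it
$$X_e^d=\lfloor k\ell_e^d+\xi\mathbf 1\rfloor$$
tokens. If a coordinate of its token vector becomes negative, the packet **expires** and is discarded.

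Each node $i\ne d$ keeps a queue of length $Q_i^{d,z}$ for every $z\in\{0,\dots,2k-1\}^r$. We use the conventions
$$Q_i^{d,z}=\Pi\quad(z\not\ge0,\ \text{every }i),\qquad Q_d^{d,z}=0\quad(z\ge0).$$
Let $Q_f=Q_{s_f}^{d_f,z_f}$ denote the queue at which flow $f$ enters.

**Algorithm 1.** In every slot:

1. For each link $e$ from $i$ to $j$, compute
$$W_e=\max_{d:\,e\in\mathcal E_d}\ \max_z\ \Big[Q_i^{d,z}-\mathbb E_\xi\,Q_j^{d,\,z-X_e^d}\Big]^+,\tag{2}$$
where an empty maximum is zero.
2. Select $\mu\in\mathcal I_{\omega(t)}$ maximizing $\sum_e\mu_eW_e$.
3. Each link with $W_e>0$ takes $\mu_e$ packets, or as many as remain, from a queue attaining (2). Charge them and forward those that do not expire.
4. Each elastic source chooses $x_f(t)\in[0,x_{\max}]$ maximizing $KU_f(x)-xQ_f$. It admits $x_f(t)$ packets, rounded without bias to an adjacent integer. Inelastic sources admit all arrivals.
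5. At the end of the slot, discard from each queue the packets in excess of $\Pi$.

Steps 1 and 4 use the queue lengths at the start of the slot. The charge takes at most $r+1$ values, so (2) compares a queue with a weighted average of at most $r+1$ queues of a neighbor. The scheduling problem in step 2 is that of ordinary BP.

### B. Study of Throughput and Utility

Let $y_f(T)$ be $1/T$ times the expected number of packets of flow $f$ delivered on $\epsilon$-admissible routes during the first $T$ slots. Queues start empty.

**Theorem 1.** *Algorithm 1 uses $(2k)^r$ queues per node and destination, each holding at most $\Pi$ packets.*

*(a) For inelastic traffic with $\lambda\in\Lambda$,*
$$\liminf_{T\to\infty}|y(T)|\ \ge\ (1-2\delta)|\lambda|-B/\Pi .$$

*(b) For elastic traffic,*
$$\liminf_{T\to\infty}\sum_fU_f(y_f(T))\ \ge\ U^*-B/K-2\delta\nu x_{\max}F .$$

The last term is a loss of $2\delta\nu x_{\max}$ per flow on average. The proof rests on the following lemma, whose bounds do not depend on the number of hops.

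**Lemma 1.** *(a) A packet that follows a fixed admissible path expires with probability at most $\delta$.*

*(b) Under any rule that chooses each link before its charge is drawn, a packet is delivered on a route that is not $\epsilon$-admissible with probability at most $\delta$. This holds conditionally on the history at its admission.*

*Proof:* Fix one coordinate, with budget $b\le1$. A charge $X$ is a nonnegative integer constant plus a Bernoulli variable, and has mean $k\ell$. Hence, for $|\theta|\le1$,
$$\mathbb E e^{\theta X}\le e^{k\ell(e^\theta-1)}\le e^{k\ell(\theta+\theta^2)} .$$
Expiry in this coordinate means $\sum X>k(b+\epsilon/2)$. On an admissible path, Markov's inequality with $\theta=\epsilon/4$ bounds its probability by $e^{k(\theta^2-\theta\epsilon/2)}=e^{-k\epsilon^2/16}$.

For (b), take $\theta=\epsilon/8$. With sums over the hops made so far,
$$\exp\Big(k(\theta-\theta^2)\sum\ell-\theta\sum X\Big)$$
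is a nonnegative supermartingale starting at 1. If the packet is unexpired and $\sum\ell>b+\epsilon$, its exponent is at least $k(\theta\epsilon/2-2\theta^2)=k\epsilon^2/32$. By the maximal inequality, this ever happens with probability at most $e^{-k\epsilon^2/32}\le\delta/r$. A union bound over the coordinates proves both claims. ∎

*Proof of Theorem 1:* Let $L(t)$ be half the sum of the squared queue lengths, and let $D(t)$ count the packets discarded in slot $t$. Write $\mathbb E_t$ for expectation given the history before that slot. For inelastic traffic put $x_f(t)=\lambda_f$.

For the analysis, draw a charge also for each unused transmission opportunity in step 3. Consider a queue of length $Q$. Let $o$ be its offered service, let $a$ be its offered input including admissions, and let $O$ be its overflow in step 5. Its next length $Q'$ satisfies $Q'+O\le(Q-o)^++a$, and $Q'=\Pi$ whenever $O>0$. Therefore
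$$\tfrac12Q'^2+\Pi O\le\tfrac12Q^2+\tfrac12(o^2+a^2)+Q(a-o).$$
Actual expiries are at most offered expiries, and (2) prices each of these at $\Pi$. Summing over queues gives
$$\mathbb E_t[L(t+1)-L(t)+\Pi D(t)]\le B+\sum_fx_f(t)Q_f-\mathbb E_t\sum_e\mu_eW_e.\tag{3}$$

Freeze the queue lengths and send a test packet of flow $f$ along an admissible path $P$. Track the length of the queue it occupies, keeping the value $\Pi$ after expiry. On link $e$ this value falls by at most $W_e$ in expectation. It starts at $Q_f$, and by Lemma 1(a) its final mean is at most $\delta\Pi$. Thus
$$\sum_{e\in P}W_e\ge Q_f-\delta\Pi.\tag{4}$$

Let $x^*\in\Lambda$, with link loads at most $\gamma\in\Gamma$. Step 2 ensures $\mathbb E_t\sum_e\mu_eW_e\ge\sum_e\gamma_eW_e$. Summing (4) over the path flows of $x^*$ and substituting in (3) yields
$$\mathbb E_t[L(t+1)-L(t)+\Pi D(t)]\le B+\delta\Pi|x^*|+\sum_f(x_f(t)-x_f^*)Q_f.\tag{5}$$

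Let $\bar x$ and $\bar D$ be expected averages over $T$ slots, and let $C_0$ be the total buffer space. An admitted packet that is not counted in $y(T)$ was discarded, was delivered on a bad route, or is still queued. By Lemma 1(b),
$$0\le y_f(T)\le\bar x_f,\qquad |\bar x|-|y(T)|\le\bar D+\delta|\bar x|+C_0/T.\tag{6}$$

For (a), take $x^*=\lambda$. Summing (5) gives $\bar D\le B/\Pi+\delta|\lambda|$, and (6) completes the proof.

For (b), let $x^*$ solve (1). Step 4 gives $(x_f(t)-x_f^*)Q_f\le K[U_f(x_f(t))-U_f(x_f^*)]$. Summing (5), and using Jensen's inequality and $\Pi=K\nu$, we get
$$\sum_fU_f(\bar x_f)-\nu\bar D\ge U^*-B/K-\delta\nu|x^*| .$$
Now apply (6), the Lipschitz property, and $|\bar x|,|x^*|\le x_{\max}F$. ∎

### C. Queue Stability Without Packet Loss

Suppose that each link has positive rate in some available schedule with probability at least $p>0$. We add three features to Algorithm 1.

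*Static routes.* For each destination $d$ and each $u\in(\epsilon\mathbb Z)^r\cap[0,3]^r$, each node stores one simple path to $d$ of metric at most $u$, if one exists. This table does not depend on the traffic.

*Header check.* A packet records its accumulated metric $c$. It is **safe** at a node if some path $P$ stored there has $c+\ell(P)\le b_f+2\epsilon\mathbf 1$. At the destination the stored path is empty.

*Rescue queue.* A packet that is about to be discarded, or to make a hop after which it would be unsafe, moves to a single rescue queue at its current node. It is assigned a stored path that witnesses its safety. A dummy takes its place in Algorithm 1. Each slot is independently reserved, with probability $\eta$, for moving one rescued packet one hop if the channel permits.

**Theorem 2.** *Let $0<\eta<1$, $\delta=\eta p/(8N^2\mu_{\max})$, and $\Pi\ge4NB/(\eta p)$. For inelastic traffic with $\lambda\in(1-\eta)\Lambda$, no real packet is discarded, every delivered real packet has a $2\epsilon$-admissible route, and the time-average expected backlog is bounded. The number of queues per node and destination is*
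$$O\Big(\epsilon^{-2}\log\frac{2rN\mu_{\max}}{\eta p}\Big)^r .$$

*Proof:* Suppose a packet's route has an $\epsilon$-admissible completion. Rounding the metric of that completion up to the grid shows that the packet is safe. In particular, new packets are safe. The rescue rule keeps them safe, which proves the first two claims. Moreover, a dummy that makes an unsafe hop can never be delivered on an $\epsilon$-admissible route.

Counting dummies, the labeled queues run Algorithm 1 in a network where reserved slots offer no service. Its constrained capacity region is $(1-\eta)\Lambda$.

Consider a frame of $T$ slots and condition on the history at its start. Each rescue in the frame corresponds to a distinct packet of Algorithm 1. That packet is discarded in the frame, is delivered in the frame on a route that is not $\epsilon$-admissible, or is still queued at its end. By (5), Lemma 1(b), and $L\le\Pi C_0$, the expected number of rescues is at most
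$$T(2\delta|\lambda|+B/\Pi)+3C_0\le \frac{T\eta p}{2N}+3C_0,$$
where we used $|\lambda|\le N\mu_{\max}$.

Let $V$ be the total number of hops that rescued packets still have to make. Each rescue adds less than $N$ to $V$. If $V\ge T$ at the start of the frame, the expected number of rescue hops made in it is at least $T\eta p$. For a large fixed $T$, the frame drift of $V$ is therefore at most $-1$ whenever $V\ge T$.

The increments of $V$ are bounded, so the frame drift of $V^2$ is at most $C_1-2V$ for a constant $C_1$. Summing over frames bounds the time average of $\mathbb EV$. All other queues are finite. ∎

## V. ANALYSIS OF THE NUMBER OF QUEUES REQUIRED

The next-hop sets of [1], the hop queues of [5], and the token queues above share a principle: the queue structure determines which routes can occur, and BP then chooses freely. We formalize this for one flow with budget $\mathbf 1$.

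A **queue architecture of size $M$** gives each node other than the destination at most $M$ queues, called *states*, and specifies a start state $x_0$ at the source. For each state and outgoing link it specifies a finite nonempty set of *moves*. A move is a probability distribution over "discard" and the states of the next node, or over "discard" and "deliver" if that node is the destination. Moves may depend on the whole topology and on all metrics. A *strategy* chooses links and moves from the packet's history.

The architecture is **$(\epsilon,\delta)$-valid** if both of the following hold.

- **Completeness.** For each admissible simple path, some strategy following that path delivers with probability at least $1-\delta$.
- **Soundness.** Under every strategy, the probability of delivery on a route that is not $\epsilon$-admissible is at most $\delta$.

Completeness is needed when the structure is fixed before the link rates are known, since the rates may vanish off a single admissible path. Soundness says that the guarantee does not depend on the controller. Designs that avoid bad routes by other means, such as centrally computed source routes, fall outside this definition.

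By Lemma 1, the token queues are $(\epsilon,\delta)$-valid with $M=(2k)^r$. For a limit of $H$ hops, hop queues are $(0,0)$-valid with $M=H$. The better of these two is optimal for hop limits.

**Theorem 3.** *For every $H\ge2$ there is a network of $2H$ nodes, with metric $1/H$ on every link, such that for $0<\epsilon\le10^{-3}$ and $0\le\delta\le\epsilon^3$, every $(\epsilon,\delta)$-valid architecture has*
$$M\ge10^{-8}\min\{H,\ \epsilon^{-2}\ln(1/\delta)\}.$$

For $\delta=0$ the minimum is $H$. Thus labels alone cannot give the error-free guarantee of Theorem 2 with fewer than linearly many queues.

**Theorem 4.** *Fix $r\ge1$ and $\kappa>0$. For every sufficiently small $\epsilon$ there is a network with $r$ metrics, with parallel links and of size depending on $\epsilon$, on which every $(\epsilon,\delta)$-valid architecture with $\delta\le\epsilon^3$ has $M\ge\epsilon^{-2r+\kappa}$.*

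We use two lemmas. The first shows that the states of any valid architecture encode a remaining budget.

**Lemma 2.** *Let $\epsilon\le1/4$ and $\delta\le\epsilon^3$, and suppose all link metrics are at most $\epsilon\mathbf 1$. Every $(\epsilon,\delta)$-valid architecture has a set of states, called regular, and a function $\phi$ with values in $[0,6]^r$ that vanishes on all other states and outcomes, such that:*

1. *$\phi(x_0)\le(1+3\epsilon)\mathbf 1$;*
2. *any move over a link $e$ from a regular state $x$ has an outcome $x'$ with $\mathbb E\phi(x')\le\phi(x)-\ell_e$;*
3. *under the strategy that completeness provides for a path, the packet is in a regular state at every node of the path before the destination, with probability at least $1-6\delta$.*

*Proof:* See Appendix A.

The second lemma shows that a budget with few possible values per node cannot decrease smoothly, even if the values differ from node to node.

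**Lemma 3.** *Give each of $2n$ nodes $v$ a set $\Phi_v\subset[0,12n]$ of at most $M$ values. Suppose $w=n/(480M)\ge10^4$, and put $\rho(z)=\min\{z^2/w,|z|\}$. There are distinct nodes $v_1,\dots,v_n$ with the following property.*

*Let $Y_t$ be a bounded adapted process, $\Delta_t=Y_{t+1}-Y_t$, and $S\le n$ a stopping time. Suppose $Y_t\in\Phi_{v_t}$ for $1\le t<S$, and $\mathbb E[\Delta_t\mid\mathcal F_t]\le-1/2$ for $0\le t<S$. Then*
$$\mathbb ES\le0.3\,n+3\,\mathbb E\sum_{t<S}\rho(\Delta_t).$$

*Proof:* See Appendix B.

Theorem 3 follows by tilting these fluctuations downward until the budget runs out early (Appendix C). Theorem 4 follows by showing that the state must carry information about the route at many scales (Appendix D).

## VI. METRIC ASSIGNMENT

We return to the two applications studied in [1].

### A. Example 1: Route Length

For a limit of $H$ hops, take $\ell_e=1/H$. If $H\ge k$, the difference in (2) becomes
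$$Q_i^{d,z}-\Big(1-\frac kH\Big)Q_j^{d,z}-\frac kH\,Q_j^{d,z-1}.$$
The routes counted in Theorem 1 have at most $(1+\epsilon)H$ hops. For small $H$, the hop queues of [5] remain preferable. Real-valued link latencies or energy costs are treated in the same way, with the same $k$.

### B. Example 2: Trustworthiness

Let link $e$ have trust $t_e^d\in(0,1]$, and require path trust at least $\vartheta\in(0,1)$. Omit the links with $t_e^d<\vartheta$ and take $\ell_e^d=\ln t_e^d/\ln\vartheta$. Then $\Lambda$ is the capacity region of the paths with trust at least $\vartheta$. Theorem 2 supports $(1-\eta)\Lambda$ while giving every delivered packet a path of trust at least $\vartheta^{1+2\epsilon}$. Taking $r=2$ imposes a length limit at the same time.

## VII. CONCLUSION

Backpressure can meet end-to-end budgets to a fixed tolerance, with a small loss, using a number of queues per destination that does not grow with the network. Among valid queue architectures, for small $\epsilon$ and $\delta\le\epsilon^3$, randomized budgets are worst-case optimal up to a constant for one metric, and in the exponent of $1/\epsilon$ for several. The exact power of $\log(1/\delta)$ for $r\ge2$ remains open.

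## APPENDIX A
## PROOF OF LEMMA 2

Call a state *live* if some strategy delivers from it with probability greater than $1/2$. Let $c_t$ be the metric accumulated in $t$ hops. Under any strategy from $x_0$,
$$\Pr\big(\text{for some }t,\text{ the state is live and }c_t\not\le(1+\epsilon)\mathbf 1\big)\le2\delta.\tag{7}$$
Otherwise, switching to a delivering strategy at the first such time would violate soundness.

Call a state *rich* if some strategy from it, with probability greater than $1/2$, reaches a live state after accumulating more than 2 in some coordinate. By (7) and the same switching argument, any strategy from $x_0$ visits a rich state with probability at most $4\delta$.

A state is *regular* if it is live and not rich. A strategy that delivers with probability at least $1-\delta$ meets a discard or a non-live state with probability at most $2\delta$. This proves property 3.

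Let $\tau$ be the first time the packet is not in a regular state. For each coordinate $a$ define
$$\phi^a(x)=\sup_{\text{strategies from }x}\mathbb E\,c^a_\tau ,$$
where $c_\infty=\lim_t c_t$. From a regular state, the probability that $c^a_t>2$ for some $t<\tau$ is at most $1/2$. At the first such time $c_t^a\le3$. Iterating gives $\Pr(c_\tau^a>3j)\le2^{-j}$, and hence $\phi^a\le6$.

Making a given move and then continuing nearly optimally proves property 2.

Finally, start from $x_0$ and stop at $\tau$ or when $c^a$ first exceeds $1+\epsilon$. At that time $c^a\le1+2\epsilon$. By (7), the state is then still regular with probability at most $2\delta$. Thus $\phi^a(x_0)\le1+2\epsilon+12\delta\le1+3\epsilon$. ∎

## APPENDIX B
## PROOF OF LEMMA 3

Divide the line into cells $[cw,(c+1)w)$, $c\in\mathbb Z$. A node $v$ *touches* a cell if $\Phi_v$ meets that cell or one of its two neighbors. A cell is *common* if more than $n/2$ nodes touch it, and *rare* otherwise. Each node touches at most $3M$ cells, so there are at most $12M$ common cells. Let $\mathcal C$ be their union, and put $\Sigma=\sum_{t<S}\rho(\Delta_t)$.

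**Time in common cells.** Let $\chi$ have derivative $\chi'(y)=(1-\mathrm{dist}(y,\mathcal C)/w)^+$. Its total increase is at most $24Mw=n/20$. Since $\chi'$ lies in $[0,1]$ and is $1/w$-Lipschitz,
$$\chi(y+z)-\chi(y)\le\chi'(y)z+\rho(z).$$
Sum this along the process and take expectations. The drift assumption gives
$$\mathbb E\,\#\{t<S:Y_t\in\mathcal C\}\le n/10+2\,\mathbb E\Sigma.\tag{8}$$

**Choice of the nodes.** Let $\beta=n/100$. Split the positions $1,2,\dots,100\lfloor\beta\rfloor$ into consecutive blocks of 100. A *profile* assigns to each block $b$ a cell index $c_b$, with
$$0\le c_1\le12n/w,\qquad\sum_b|c_{b+1}-c_b|\le3\beta.$$
There are at most $2^\beta$ choices of $c_1$. Since $\sum_{u\in\mathbb Z}2^{-|u|}=3$, there are at most $2^{3\beta}3^\beta$ choices of the increments. So there are at most $2^{6\beta}$ profiles.

A block *fits* a profile if its assigned cell is rare and all 100 nodes of the block touch that cell. Draw $v_1,\dots,v_n$ at random without replacement. Given the earlier draws, each draw touches a given rare cell with probability at most $1/2$. For a fixed profile, a fixed set of more than $\beta/10$ blocks therefore fits with probability at most $2^{-10\beta}$.

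There are at most $2^\beta$ sets of blocks, and $2^{7\beta}2^{-10\beta}<1$. We may thus fix the nodes so that at most $\beta/10$ blocks fit any profile.

**Time in rare cells.** We claim that on every sample path
$$\#\{t<S:Y_t\notin\mathcal C\}\le100+\Sigma+n/10.\tag{9}$$
We may assume $\Sigma<n$. Consider the blocks contained in $\{1,\dots,S-1\}$. They cover all but at most 100 of the times $t<S$.

In each such block select a time, one with $Y_t\notin\mathcal C$ if possible, and let $c_b$ be the index of the cell containing that $Y_t$. The inequality $|z|\le100\rho(z)+w/100$ gives
$$\sum_b|c_{b+1}-c_b|\le\beta+\frac{100\,\Sigma}{w}+\frac n{100}\le3\beta .$$
Repeating the last index therefore extends this sequence to a profile.

Call a block *noisy* if the sum of $\rho$ over its internal steps is at least $w/100$. Noisy blocks cover at most $10^4\Sigma/w\le\Sigma$ times. In any other block every step is smaller than $w$ in absolute value, and the Cauchy–Schwarz inequality gives $\sum|\Delta_t|<w$. If such a block contains a value in a rare cell, all its nodes touch the selected cell, so it fits the profile. These blocks cover at most $n/10$ times, which proves (9).

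Adding (8) and (9), and using $100\le n/10$, proves the lemma. ∎

## APPENDIX C
## PROOF OF THEOREM 3

Put $n=H-1$. The network has a source, a destination, and $2n$ relays. There are links from the source to each relay, between all ordered pairs of distinct relays, and from each relay to the destination.

The bound is trivial for $H<1000$. Otherwise we may replace $\epsilon$ by $\max\{\epsilon,1/H\}$, which preserves the hypotheses and the value of the minimum. So assume $\epsilon H\ge1$, and suppose that the bound fails. With $\theta=200\epsilon\le1/5$, we then have
$$w=\frac n{480M}\ge10^4,\qquad241\,\theta^2M\le\tfrac16\ln(1/\delta).\tag{10}$$

Take $\phi$ from Lemma 2, and let $\Phi_v$ be the set of values of $H\phi$ on the regular states of relay $v$. Choose $v_1,\dots,v_n$ by Lemma 3. The path through these relays has $H$ hops and is admissible.

Follow it with the strategy given by completeness. Let $Y_t$ be the value of $H\phi$ after $t$ hops, stopped at the first nonregular time $\tau$. By Lemma 2,
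$$Y_0\le(1+3\epsilon)H\le(1+5\epsilon)n,\qquad\Pr(\tau\le n)\le6\delta,$$
and $\mathbb E[\Delta_t\mid\mathcal F_t]\le-1$ for $t<\tau\wedge n$.

**Change of measure.** Let $g(z)$ be $z/w$ clipped to $[-1,1]$. Then $zg(z)=\rho(z)$ and $g(z)^2\le\rho(z)/w$. Put
$$\bar g_t=\mathbb E[g(\Delta_t)\mid\mathcal F_t],\qquad\sigma_t=\mathbb E[\rho(\Delta_t)\mid\mathcal F_t].$$
Let $S$ be the minimum of $\tau$, $n$, and the first $t$ with $\sum_{u<t}\sigma_u\ge n$. Define a probability $\tilde{\Pr}$ by the density
$$\mathcal L=\prod_{t<S}\big(1-\theta(g(\Delta_t)-\bar g_t)\big).$$

Each factor lies in $[1/2,3/2]$. It has conditional mean 1 and conditional second moment at most $1+\theta^2\min\{1,\sigma_t/w\}$. Hence $\mathcal L^2\exp(-\theta^2\sum_{t<S}\min\{1,\sigma_t/w\})$ has mean at most 1. The sum in the exponent is at most $n/w+1\le481M$, so $\mathbb E\mathcal L^2\le e^{481\theta^2M}$. By the Cauchy–Schwarz inequality and (10),
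$$\tilde{\Pr}(\tau\le n)\le\sqrt{6\delta}\;e^{241\theta^2M}\le\sqrt6\,\delta^{1/3}\le3\epsilon.\tag{11}$$

**Drift under the new measure.** We have $|\bar g_t|\le\sqrt{\sigma_t/w}\le\sigma_t/2+1/(2w)$. Hence, for $t<S$,
$$\tilde{\mathbb E}[\Delta_t\mid\mathcal F_t]=(1+\theta\bar g_t)\,\mathbb E[\Delta_t\mid\mathcal F_t]-\theta\sigma_t\le-1+\frac\theta{2w}-\frac\theta2\sigma_t.\tag{12}$$
For $S\le t<\tau\wedge n$ the drift is still at most $-1$. Since $Y\ge0$, summing the drifts and using (11) gives
$$0\le(1+5\epsilon)n-(1-3\epsilon)n+\frac{\theta n}{2w}-\frac\theta2\,\tilde{\mathbb E}\sum_{t<S}\sigma_t .$$
Therefore
$$\tilde{\mathbb E}\sum_{t<S}\sigma_t\le\frac{16\epsilon n}\theta+\frac nw\le0.09\,n .$$

Markov's inequality and (11) now give $\tilde{\Pr}(S<n)\le0.1$, so $\tilde{\mathbb E}S\ge0.9n$. Each density factor is at most $3/2$, so $\tilde{\mathbb E}\sum_{t<S}\rho(\Delta_t)\le0.135n$.

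By (12), Lemma 3 applies under $\tilde{\Pr}$. It gives $0.9n\le0.3n+0.405n$, a contradiction. ∎

## APPENDIX D
## PROOF OF THEOREM 4

Fix an integer $J\ge2$ with $r2^{1-J}<\kappa$, and let $\epsilon\to0$. All estimates below are uniform over architectures, with constants depending on $r$ and $J$. Logarithms and the entropy $\mathbb H$ are in base 2. Put $\mathsf L=\log(1/\epsilon)$, and let $m$ be a power of two in $[\mathsf L,2\mathsf L)$.

For $0\le j\le J$, let $h_j$ be the largest power of two not exceeding $\epsilon^{2-2^{1-j}}$. Then $h_0=1$ and
$$\epsilon^2h_j\le4h_{j+1}^2\qquad(j<J).\tag{13}$$
Write $[y]_j$ for the half-open dyadic cube of side $h_j$ containing $y\in\mathbb R^r$.

**A random metric curve.** For each level $j<J$, divide $[0,1)$ into *frames* of length $h_j$, and each frame into $m$ equal *blocks*. Give each block $I$ of level $j$ an independent vector $u_I$, uniform on the grid of mesh $h_{j+1}/h_j$ in $[0,1)^r$. Let $I_j(t)$ be the block of level $j$ containing $t$, and define
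$$\gamma(t)=t\mathbf 1+\frac1J\sum_{j<J}\mathrm{dist}\big(t,\partial I_j(t)\big)\,u_{I_j(t)},\qquad\gamma(1)=\mathbf 1 .$$
This curve is continuous and starts at 0, and each coordinate has slope in $[0,2]$. We sample it at the multiples of $h_J$. Its increments belong to a finite set of nonnegative vectors, each at most $2h_J\mathbf 1\le\epsilon\mathbf 1$.

**The network.** Join every ordered pair of distinct relays by one link for each possible increment, with that increment as its metric. Add zero-metric links from the source to each relay and from each relay to the destination.

Given a valid architecture, take $\phi$ from Lemma 2. Associate with each relay the set of cubes $[\phi(x)]_J$ of its regular states. The number of possible sets is bounded independently of the architecture. With enough relays, some $1/h_J+1$ of them therefore have the same set, which has at most $M$ elements.

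For each realization of $\gamma$, traverse these relays in a fixed order, using the links given by the increments of $\gamma$. This path is admissible, and we follow it with the strategy given by completeness. Index its relays by $t=0,h_J,\dots,1$. Let $Y(t)$ be $\phi$ of the state at relay $t$, set to zero from the first nonregular time onward. All the cubes $[Y(t)]_J$ belong to one fixed set of size at most $M+1$.

**The potential tracks the curve.** Let $Z=Y+\gamma$, stopped at the first nonregular time. Given $\gamma$, each coordinate $Z^a$ is a nonnegative supermartingale with initial mean at most $1+3\epsilon$. With probability at least $1-6\delta$ it is never stopped, and then $Z^a(1)\ge1$.

Let $q$ be the probability that $Z^a$ ever reaches $1+m\epsilon$. Optional stopping gives $1+3\epsilon\ge(1+m\epsilon)q+(1-q-6\delta)$, so $q=O(1/m)$.

The process $G=(1+m\epsilon-Z^a)^+$ is a nonnegative submartingale. Consequently, for $t'\le t$,
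$$\mathbb E(G(t)-G(t'))^2\le\mathbb EG(t)^2-\mathbb EG(t')^2,$$
and $\mathbb EG(1)^2\le m^2\epsilon^2+24\delta\le2m^2\epsilon^2$.

Let $T$ be an independent uniform sample time in $[0,1)$, and let $T_j$ be the start of its frame of level $j$. Averaging over frames and using (13),
$$\mathbb E(G(T)-G(T_j))^2\le2m^2\epsilon^2h_j\le8m^2h_{j+1}^2 .$$
By Markov's inequality and the bound on $q$, with probability $1-o(1)$,
$$\big\|Y(T)-Y(T_j)+\gamma(T)-\gamma(T_j)\big\|_\infty\le m^2h_{j+1}.\tag{14}$$

**Entropy at each scale.** We use the list form of Fano's inequality. Suppose $A$ takes $2^{O(\mathsf L)}$ values and, with probability $1-o(1)$, lies in a list of $2^{o(\mathsf L)}$ values determined by $C$. Then $\mathbb H(A\mid C)=o(\mathsf L)$.

Put $A_j=[Y(T)]_j$. Fix $j<J$ and let $u=u_{I_j(T)}$. Let $C$ consist of $T$, the cube $[Y(T_j)]_J$, all block vectors of levels below $j$, and the level-$j$ vectors of the earlier blocks in the frame of $T$. We make three observations.

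1. Within a fixed frame, the $m$ block vectors are independent of each other and of the lower levels. By the chain rule, their successive conditional mutual informations with $[Y(T_j)]_J$ sum to at most $\log(M+1)$. Thus
$$\mathbb H(u\mid C)\ge r\log\frac{h_j}{h_{j+1}}-\frac{\log(M+1)}m .$$
This holds even though the strategy may know $\gamma$ in advance.

2. On the event (14), $\|Y(T)-Y(T_j)\|_\infty=O(h_j)$. So $C$ confines $A_j$ to $O(1)$ cubes, and $\mathbb H(A_j\mid C)=o(\mathsf L)$.

3. On the event (14), $A_{j+1}$ and $C$ determine $\gamma(T)-\gamma(T_j)$ up to $O(m^2h_{j+1})$. The linear term and the levels below $j$ are known from $C$. The levels above $j$ contribute $O(h_{j+1})$. Level $j$ contributes $\mathrm{dist}(T,\partial I_j(T))\,u/J$, and this distance is at least $h_j/m^2$ with probability $1-o(1)$. So $u$ is confined to $O(m^{4r})$ grid points, and $\mathbb H(u\mid A_{j+1},C)=o(\mathsf L)$.

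Together these give
$$\begin{aligned}\mathbb H(A_{j+1}\mid A_j)&\ge\mathbb H(A_{j+1}\mid C)-\mathbb H(A_j\mid C)\\&\ge\mathbb H(u\mid C)-\mathbb H(u\mid A_{j+1},C)-o(\mathsf L)\\&\ge r\log\frac{h_j}{h_{j+1}}-\frac{\log(M+1)}m-o(\mathsf L).\end{aligned}$$

The cubes are nested, so the left sides sum over $j<J$ to at most $\mathbb H(A_J)\le\log(M+1)$. Hence
$$(1+J/m)\log(M+1)\ge r(2-2^{1-J})\,\mathsf L-o(\mathsf L).$$
Since $m\to\infty$ and $r2^{1-J}<\kappa$, we obtain $M\ge\epsilon^{-2r+\kappa}$ for all sufficiently small $\epsilon$. ∎
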